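# On the limits of updating immersive sets in a cutting plane method with increasing penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting plane method of Zabotin and Kazaeva approximates the epigraphs of penalized objective functions that increase from step to step. It accumulates cuts until a test with tolerance $\varepsilon$ is passed, and then updates the approximating set completely. We study how far the worst-case length of such a cycle can be reduced by forming the sets differently. The dimension $n$ is fixed, $\varepsilon\to0$, and the examples, including their penalties, depend on $\varepsilon$. For procedures that only discard cuts, the best possible length is $\varepsilon^{-\Theta(n)}$, even if the linear programs have unique solutions. For arbitrary procedures whose sets lie in the initial set and contain the preceding epigraph, we construct a problem and an initial set that force $\varepsilon^{-\Omega(n^{1/3})}$ steps. One such procedure, which uses projections and averaged cuts, needs only $\varepsilon^{-O(\sqrt{n\ln n})}$ steps. The gap between the last two exponents remains open.

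## 1. Introduction

In cutting methods of convex programming [1, 2], every step adds a constraint to the auxiliary problem. Rules for dropping constraints without losing convergence have therefore long been studied (e.g., [3, 4]). Zabotin and Kazaeva [5] gave such a rule for a method that approximates the epigraphs of the functions $f+P_i$, where the $P_i$ are arbitrary increasing exterior penalties. When the iterative point comes close to the current epigraph, all cuts except the last are dropped. They proved that every cycle between two updates is finite, but did not estimate its length.

Their compactness argument gives the upper bound $O(\varepsilon^{-n-1})$. Nemirovski's example [6, Chapter XV] shows that Kelley's method can be exponentially slow in $n$. However, it relies on an unfavourable choice among the solutions of the auxiliary problems, and it does not cover other ways of forming them. One may therefore hope that a better updating procedure gives an exponent independent of $n$.

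We show that this is impossible for procedures whose sets lie in the initial set and contain the preceding epigraph. Their exponent is at least of order $n^{1/3}$ (Theorem 2). If cuts are only discarded, it stays linear in $n$ (Theorem 1). Nevertheless, averaging the cuts lowers it to $O(\sqrt{n\ln n})$ (Theorem 3). We know of no earlier bounds of these kinds.

Theorems 2 and 3 rest on estimates for matrices of fixed rank with a triangular sign pattern. The closest earlier results concern triangular truncation and the discrepancy of the greater-than matrix [7, 8], where the rank is unrestricted, and its approximate rank [9, 10], where the entries are nearly prescribed. Here the entries may have very different sizes. Borrowed ideas are indicated where they are used.

## 2. Problem statement

Let $f$ be a convex function on $\mathbb R^n$, let $D\subset G\subset\mathbb R^n$ be convex compact sets, and let $f^*=\min_D f$. Write $\operatorname{epi}(g,U)=\{(x,\gamma):x\in U,\ \gamma\ge g(x)\}$. As in [5], the penalties $P_0,P_1,\dots$ are convex functions on $\mathbb R^n$ that vanish on $D$ and satisfy
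$$0<P_i(x)\le P_{i+1}(x),\qquad P_i(x)\to\infty\qquad(x\notin D).$$
Put $F_i=f+P_i$. The data also include a point $v\in\operatorname{int}\operatorname{epi}(f,D)$ and a closed convex set $M_0\ne\mathbb R^{n+1}$ containing $\operatorname{epi}(F_0,\mathbb R^n)$. Put
$$\Omega=M_0\cap(G\times\mathbb R),\qquad Z=\{(x,\gamma)\in\Omega:\gamma\le f^*\}.$$
The set $Z$ is compact, since $M_0$ lies above the graph of an affine function. Fix $r,R>0$ such that the Euclidean ball of radius $r$ about $v$ lies in $\operatorname{epi}(f,D)$, and the ball of radius $R$ about $v$ contains $Z$. Then $r\le R$. Throughout, $0<\varepsilon\le R$ and $\delta=r\varepsilon/R$.

## 3. The cutting plane method and the updating procedures

A cycle starts with $i=0$ and proceeds as follows.

1. Find a solution $u_i=(y_i,\gamma_i)$ of the problem
$$\min\{\gamma:(x,\gamma)\in M_i,\ x\in G\}.\tag{1}$$
2. Find the point $v_i$ where the segment $[v,u_i]$ meets the boundary of $\operatorname{epi}(F_i,\mathbb R^n)$, and a unit outer normal $a_i$ at this point. Put $\ell_i(u)=\langle a_i,u-v_i\rangle$ and $T_i=\{u:\ell_i(u)\le0\}$.
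3. If $\|v_i-u_i\|<\varepsilon$, the cycle ends, and $i$ is called its *length*. Otherwise choose $M_{i+1}$, increase $i$ by one and return to item 1.

Several remarks are in order.

The method of [5] uses *accumulation*, $M_{i+1}=M_i\cap T_i$. Its next cycle starts from $M_0\cap T_i$ and has the same form after renumbering, so we consider only the first cycle. We omit its stopping tests. They require $y_i\in D$, which does not occur at the steps counted in our lower bounds.

We call a procedure *admissible* if its sets are closed and convex and satisfy
$$\operatorname{epi}(F_{i-1},G)\subset M_i\subset M_0,\qquad i\ge1.\tag{2}$$
It may use all the data, and it may choose among the solutions of (1) and among the normals. It may thus drop cuts, aggregate them, or add any inequalities valid for the preceding epigraph. A *discarding* procedure is an admissible procedure in which $M_i$ is the intersection of $M_0$ with some of the sets $T_0,\dots,T_{i-1}$. Dropped cuts may be restored later.

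Under (2) we have $\gamma_i\le\min_GF_i\le f^*$. Hence $u_i\in Z$, and $v_i$ is well defined.

**Lemma 1.** *If $\|v_i-u_i\|\ge\varepsilon$, then $\ell_i(u_i)\ge\delta$. Under accumulation, the length of the cycle is at most $(1+2R/\delta)^{n+1}$.*

*Proof.* Since $v+ra_i\in T_i$, we have $\ell_i(v)\le-r$. Therefore
$$\ell_i(u_i)=-\ell_i(v)\,\frac{\|u_i-v_i\|}{\|v_i-v\|}\ge\delta.$$
Under accumulation $\ell_i(u_j)\le0$ for $j>i$, so $\|u_i-u_j\|\ge\delta$. Comparing the volumes of balls completes the proof.

We call step $i$ *renewing* if a complete update at this step would raise the lower bound, that is,
$$\min\{\gamma:(x,\gamma)\in\Omega\cap T_i\}>\gamma_i.$$

Finally, we define the *averaging procedure*. Put $J=\lceil16R^2/\delta^2\rceil$ and $\Omega_0=\Omega$. Stage $t=0,1,\dots$ consists of the steps $i=tJ,\dots,tJ+J-1$.

- Let $w_t$ minimize $\gamma$ on $\Omega_t$. Let $C_t$ consist of the points of $\Omega$ whose last coordinate does not exceed that of $w_t$.
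- Take $u_{tJ}=w_t$. Within the stage, let $u_{i+1}$ be the projection of $u_i-\delta a_i/2$ onto $C_t$.
- At the end of the stage, let $\bar\ell_t$ be the mean of its $J$ functions $\ell_i$. Put $\Omega_{t+1}=\Omega_t\cap\{\bar\ell_t\le0\}$.

This procedure is admissible. Indeed, for $i\ge1$ the closed convex hull $M_i$ of $\Omega_t\cup\{u_i\}$ satisfies (2), and $u_i$ solves (1) for this set.

## 4. Lower bounds for the length of a cycle

Both examples have the following form. Write $x=(\xi,z)\in\mathbb R\times\mathbb R^{n-1}$. Let $\Pi\subset[-1,1]^{n-1}$ be a polytope containing the ball of radius $1/25$ about a point $z^\circ$. Let $h$ be convex and piecewise linear, and let $g_0,\dots,g_{N-1}$ be affine, with $0\le h\le2$ and $|g_t|\le2$ on $\Pi$. Put
$$G=[0,3]\times\Pi,\quad D=[1,3]\times\Pi,\quad f(x)=5\xi-2,\quad M_0=\{(x,\gamma):\gamma\ge\xi+h(z)\}.$$
Let $\rho(x)$ be the distance from $x$ to $D$ in the maximum norm. Let $H_i$ be the maximum of $h$ and the functions $g_t$ with $t\le i$. Define
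$$F_i(x)=\max\{f(x)+c_i\rho(x),\ \xi+H_i(z)\},\qquad c_i=\max\{1,i-N\}.$$
Take any point $v$ within distance $1/50$ of $(2,z^\circ,14)$.

The penalties $P_i=\max\{c_i\rho,\ H_i+2-4\xi\}$ are piecewise linear and satisfy the conditions of Section 2. We have $f\le13$ on $D$ and $Z\subset G\times[0,3]$. Hence we may take
$$r=1/50,\qquad R=15+2\sqrt n.\tag{3}$$
Note that $F_i(0,z)=H_i(z)$ for $z\in\Pi$ and $i<N$. Put $e_t(\xi,z,\gamma)=\xi+g_t(z)-\gamma$.

**Lemma 2.** *Let $i<N$ and $u_i=(\xi,z,\gamma_i)\in\Omega$, where $\gamma_i\le1/4$. Suppose that $g_t(z)-\gamma_i\ge\sigma>0$ for some $t\le i$. Then $\|v_i-u_i\|\ge\sigma/2$. Moreover, near $v_i$ the epigraph of $F_i$ is defined by those inequalities $e_s\le0$, $s\le i$, for which $e_s(u_i)>0$.*

*Proof.* The affine function $g_t(z)-\gamma$ is at least $\sigma$ at $u_i$ and nonpositive at $v_i$. On the segment $[v,u_i]$, whose length exceeds 12, it varies by less than 19. This proves the first assertion.

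The epigraph is the set where the convex functions $f+\rho-\gamma$, $\xi+h-\gamma$ and $e_0,\dots,e_i$ are nonpositive. All of them are negative at $v$. Those that are nonpositive at $u_i$ are therefore negative at $v_i\ne u_i$. This includes the first two, because $u_i\in M_0$, $0\le\xi\le\gamma_i\le1/4$ and $f(y_i)+\rho(y_i)=4\xi-1\le0$. The lemma is proved.

The first example scans a grid in lexicographic order, as do the lexicographic cuts of integer programming [11]. We place each digit on a parabola, so that the depth of the cuts does not decay exponentially with the number of digits.

**Theorem 1.** *Let $n\ge3$, $d=\lfloor(n-1)/2\rfloor$ and $\varepsilon\le1/(8n)$. There are data satisfying (3), with affine $f$, polytopes $D,G$ and a half-space $M_0$, and a number*
$$N\ge(n\varepsilon)^{-d/3}-1,$$
*such that every discarding procedure has a cycle of length at least $N$. At each step $i<N$, the solution of (1) and the normal $a_i$ are unique.*

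*Proof.* 1) Put $m=\lfloor(n\varepsilon)^{-1/3}\rfloor\ge2$, $N=(m+1)^d-1$ and $\sigma=1/(dm^3)$. Then $\sigma\ge2\varepsilon$. Let
$$Q=\operatorname{conv}\{(j/m,\ j^2/m^2):j=0,\dots,m\}.$$
This polygon contains $\{(\alpha,\beta):\alpha^2+1/16\le\beta\le\alpha\}$, and hence the disc of radius $1/25$ about $(0.5,0.41)$. Put $\Pi=Q^d$ for odd $n$ and $\Pi=Q^d\times[0,1]$ for even $n$. Denote the coordinates in the $j$th copy of $Q$ by $\alpha_j,\beta_j$.

To a word $b\in\{0,\dots,m\}^d$ assign the vertex $z(b)$ with $\alpha_j=b_j/m$ and $\beta_j=b_j^2/m^2$. The extra coordinate, if present, is zero. For $a\in\{0,\dots,m\}$ put
$$\psi_{j,a}(z)=m^2\beta_j-2ma\alpha_j+a^2.$$
Then $\psi_{j,a}(z(b))=(b_j-a)^2$, so $0\le\psi_{j,a}\le m^2$ on $\Pi$.

List the words in lexicographic order as $b^0,\dots,b^N$. For $t<N$, write $b=b^t$ and let $p=p(t)$ be the last position with $b_p<m$. Put
$$\varphi_t(z)=\sigma\Big(b_p+1-m\alpha_p-m\sum_{j<p}\psi_{j,b_j}(z)\Big).$$
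We have $|\varphi_t|\le1$ on $\Pi$. The value $\varphi_t(z(c))$ is positive exactly when $c_j=b_j$ for all $j<p$ and $c_p\le b_p$. Consequently,
$$\varphi_t(z(b^t))=\sigma,\qquad \varphi_t(z(b^s))\le0\quad(s>t).\tag{4}$$

2) For $B\subset\{0,\dots,N-1\}$ put $\Pi_B=\{z\in\Pi:\varphi_t(z)\le0,\ t\in B\}$. We show that the lexicographic minimum of $\Pi_B$ has the form $z(c)$.

Define the digits of $c$ successively. Let $c_p$ be the largest of the numbers $b^t_p+1$ over those $t\in B$ for which $p(t)=p$ and $b^t$ begins with $c_1,\dots,c_{p-1}$. If there is no such $t$, put $c_p=0$. By the sign rule above, $z(c)\in\Pi_B$.

Suppose that $z\in\Pi_B$ agrees with $z(c)$ in the first $p-1$ pairs of coordinates. The constraints used to define $c_p$, together with $\alpha_p\ge0$, give $m\alpha_p\ge c_p$. In the case of equality, $\psi_{p,c_p}(z)\ge0$ gives $m^2\beta_p\ge c_p^2$. Thus $z(c)$ is the lexicographic minimum.

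If $B\subset\{0,\dots,i-1\}$, then $z(b^i)\in\Pi_B$ by (4). In this case $c=b^s$ for some $s\le i$.

3) Put $h(z)=\sum_{j=1}^{n-1}\eta^jz_j$ and $g_t=h+\varphi_t$, where $0<\eta\le1/5$. Then $0\le h\le1/4$ on $\Pi$. Consider (1) for the set $M_0\cap\{e_t\le0,\ t\in B\}$, and substitute $w=\gamma-\xi-h(z)$. At a solution $\xi=0$, and $(w,z)$ minimizes $w+\sum_j\eta^jz_j$ on the polytope
$$\{(w,z):z\in\Pi,\ 0\le w\le1,\ w\ge\varphi_t(z)\ \text{for }t\in B\}.$$
These finitely many polytopes do not depend on $\eta$. Fix $\eta$ so small that on each of them the unique minimizer is the lexicographic minimum, which is $(0,z(c))$. For $B\subset\{0,\dots,i-1\}$, the unique solution of (1) is then
$$\hat u_s=(0,\ z(b^s),\ h(z(b^s)))\quad\text{for some }s\le i.\tag{5}$$

4) The functions $e_t$ are distinct by (4) and have the same coefficient of $\gamma$, so no two are proportional. By avoiding finitely many hyperplanes, we can therefore choose $v$ so that, for each $s$, the ratios $e_t(v)/e_t(\hat u_s)$ with $e_t(\hat u_s)>0$ are pairwise distinct.

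Let $i<N$. Suppose that every earlier cut has the form $\{e_t\le0\}$ with $t<i$. Then $u_i$ is given by (5). By (4) and Lemma 2, $\|v_i-u_i\|\ge\sigma/2\ge\varepsilon$. By the choice of $v$, exactly one of the inequalities in Lemma 2 is active at $v_i$. Hence the normal is unique, and $T_i=\{e_t\le0\}$ for some $t\le i$. The theorem follows by induction.

For arbitrary admissible procedures we need cuts that remove all the preceding points at once. The first part of the next proof is a version of the known cubic bound for the approximate rank of the greater-than matrix [9, 10]. The second part uses a self-affine recursion of the kind applied by Logunov and Zakharov [12] to point–line pairs in the plane.

**Lemma 3.** *For all integers $k,L\ge1$ there is a square matrix $A$ of order $2^{kL}$ and rank at most $24k^3+2$ such that*
$$2^{-10L}\le A_{st}\le1\quad(t\le s),\qquad -1\le A_{st}\le0\quad(t>s).\tag{6}$$

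*Proof.* 1) Put $q=12k^2$. To each binary word $w$ of length less than $k$ assign an independent uniform random vector $\omega(w)\in\{-1,1\}^q$. Order $\{0,1\}^k$ lexicographically, and for $a,b\in\{0,1\}^k$ put
$$\Gamma(a,b)=\frac2q\sum_{j=1}^k(a_j-b_j)\,\langle\omega(a_1\dots a_{j-1}),\ \omega(b_1\dots b_{j-1})\rangle.$$
This matrix is antisymmetric and has rank at most $2kq=24k^3$.

For $a>b$, the first differing position contributes 2. The later positions contribute $2/q$ times a sum of at most $kq$ independent uniform signs. By Hoeffding's inequality, this sum exceeds $q/2$ in absolute value with probability at most $2e^{-q/(8k)}=2e^{-3k/2}$. There are fewer than $4^k/2$ pairs $a>b$, and $4<e^{3/2}$. We can therefore fix the vectors so that $1\le\Gamma(a,b)\le3$ whenever $a>b$.

2) Let $s=(s_0,\dots,s_{L-1})$ and $t$ be words over the alphabet $\{0,1\}^k$, again ordered lexicographically. With $\eta=1/32$, put
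$$\Delta_{st}=\sum_{i,j}\eta^{i+j}\Gamma(s_i,t_j)-\sum_{i<j}\eta^{i+j}\Gamma(t_i,t_j)-\sum_{i>j}\eta^{i+j}\Gamma(s_i,s_j).$$
The first sum is a matrix of the form $E\Gamma E^T$, so its rank is at most $24k^3$. The second depends only on $t$, and the third only on $s$.

Combine the terms with the same pair $(i,j)$. The result is at most $6\eta^{i+j}$ in absolute value, and it vanishes if $s$ and $t$ agree at position $\min\{i,j\}$. Thus $\Delta_{ss}=0$. If $s$ and $t$ first differ at position $p$, then
$$|\Delta_{st}-\eta^{2p}\Gamma(s_p,t_p)|\le6\eta^{2p}\big((1-\eta)^{-2}-1\big)<\eta^{2p}/2.$$
Put $\tau=\eta^{2(L-1)}$. We obtain $\tau/2\le\Delta_{st}\le7/2$ for $s>t$, and $-7/2\le\Delta_{st}\le-\tau/2$ for $s<t$. Hence $A_{st}=(\Delta_{st}+\tau/2)/4$ satisfies (6). The added constant is absorbed into the term depending only on $s$, so the rank bound holds. The lemma is proved.

**Theorem 2.** *Let $k\ge1$ be an integer, $n\ge24k^3+3$ and $\varepsilon\le2^{-12}/n$. There are data satisfying (3), with affine $f$, boxes $D,G$ and a polyhedral set $M_0$, and a number*
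$$N\ge(2^{12}n\varepsilon)^{-k/10},$$
*such that every admissible procedure has a cycle of length at least $N$. Under accumulation, all steps $i<N$ are renewing.*

*Proof.* Let $L\ge1$ be the largest integer for which $\sigma=2^{-10L}/n\ge4\varepsilon$. Then $N=2^{kL}$ satisfies the stated inequality. Take the matrix $A$ of Lemma 3, with indices $0,\dots,N-1$.

Among its columns choose a basis of the column space spanning the largest volume, with indices $t_1,\dots,t_d$, where $d\le n-1$. By Cramer's rule, the coordinates of column $t$ in this basis lie in $[-1,1]$. Padded with zeros, they give a point $z^t\in\Pi=[-1,1]^{n-1}$. Put $g_s(z)=n^{-1}\sum_{j\le d}A_{st_j}z_j$. Then $|g_s|\le1$ on $\Pi$, and
$$g_s(z^t)\ge\sigma\quad(t\le s),\qquad g_s(z^t)\le0\quad(t>s).\tag{7}$$
Define
$$\lambda_s=(\sigma/8)^{N-s},\qquad h(z)=\max\Big\{0,\ \max_{0\le s<N}\lambda_s\big(\sigma-g_s(z)\big)\Big\}.$$
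On $\Pi$ we have $0\le h\le\sigma/4$.

Let $i<N$. By (7), only terms with $s<i$ can be positive in $h(z^i)$. Hence $h(z^i)\le\lambda_i\sigma/4$. For $i\ge1$, (7) also gives $F_{i-1}(0,z^i)=h(z^i)$. Thus $(0,z^i,h(z^i))\in M_i$, by (2) for $i\ge1$ and by the definition of $M_0$ for $i=0$. Therefore
$$\gamma_i\le\lambda_i\sigma/4\le\sigma/4.$$
Every point $(\xi,z,\gamma)\in\Omega$ with $\gamma\le\gamma_i$ satisfies $\lambda_i(\sigma-g_i(z))\le\gamma\le\lambda_i\sigma/4$. At every such point,
$$g_i(z)-\gamma\ge3\sigma/4-\sigma/4=\sigma/2.\tag{8}$$
In particular, (8) holds at $u_i$. Lemma 2 gives $\|v_i-u_i\|\ge\sigma/4\ge\varepsilon$, which proves the first assertion.

Under accumulation, suppose that $T_t=\{e_t\le0\}$ for all $t<i$. Then $e_t(u_i)\le0$ for these $t$, and Lemma 2 gives $T_i=\{e_i\le0\}$. By (8), this cut removes all points of $\Omega$ with $\gamma\le\gamma_i$, so the step is renewing. The theorem is proved.

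## 5. An upper bound with a sublinear exponent

Call a finite sequence of pairs $(p_s,q_s)$ of vectors in the unit ball of $\mathbb R^d$ a *staircase* if
$$\langle p_s,q_t\rangle\ge0\quad(t<s),\qquad \langle p_s,q_t\rangle\le0\quad(t>s).$$
We shall show that a staircase has a long subsequence whose scalar products can all be doubled without leaving the unit ball. Three classical facts are needed.

- *Hilbert's inequality.* For real numbers, $\big|\sum_{\mu\ne\nu}\alpha_\mu\beta_\nu/(\mu-\nu)\big|\le\pi(\sum\alpha_\mu^2)^{1/2}(\sum\beta_\nu^2)^{1/2}$. Summation over coordinates extends it to scalar products of vectors.
- *Bernstein's inequality.* A polynomial $\Psi$ of degree at most $m$ satisfies $|\Psi'(0)|\le2m\max_{[-1/2,1/2]}|\Psi|$.
- *Hermite expansion.* Let $\zeta,\zeta'$ be jointly Gaussian standard vectors with $\mathsf E\,\zeta'\zeta^T=\theta I$. For measurable maps $a,b$ into the unit ball, $\mathsf E\langle a(\zeta),b(\zeta')\rangle=\sum_{j\ge0}\kappa_j\theta^j$ on $[-1,1]$. Here $\sum|\kappa_j|\le1$, and $\kappa_1$ is the trace scalar product of $\mathsf E\,a(\zeta)\zeta^T$ and $\mathsf E\,b(\zeta)\zeta^T$.

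Hilbert's inequality was applied to triangular sign patterns in [7, 8]. The extraction of a linear Hermite term with logarithmic loss follows Pisier [13]. Conditioning on a Gaussian observation is the device of Eldan's stochastic localization, in the form given in [14].

Let $k\ge2$ and $L=2^k$. Suppose that a staircase is divided into consecutive nonempty blocks $I_1,\dots,I_L$. For $s$ uniform in $I_\mu$ and an independent standard Gaussian vector $\zeta$, put
$$X_\mu(y)=\mathsf E\big[p_s\mid\sqrt k\,p_s+\zeta=y\big].$$
Let $U_\mu$ be the covariance matrix of the error $p_s-X_\mu(\sqrt k\,p_s+\zeta)$, which has mean zero. Define $Y_\mu$ and $V_\mu$ in the same way from the vectors $q_s$.

**Lemma 4.** *There is a nonempty set $\mathcal J\subset\{1,\dots,L\}$ such that the means $U,V$ of the matrices $U_\mu,V_\mu$ over $\mu\in\mathcal J$ satisfy*
$$\operatorname{tr}(UV)\le19\lceil\log_2k\rceil/k^2.$$

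*Proof.* The vector $X_\mu(y)$ is the mean of the $p_s$, $s\in I_\mu$, with weights proportional to $\exp(\sqrt k\langle y,p_s\rangle-k\|p_s\|^2/2)$. Differentiation shows that its Jacobian is $\sqrt k$ times the conditional covariance of $p_s$. Put
$$\bar p_\mu(\zeta)=\frac1{|I_\mu|}\sum_{s\in I_\mu}X_\mu(\sqrt k\,p_s+\zeta),$$
and define $\bar q_\mu$ similarly. Gaussian integration by parts gives $\mathsf E\,\bar p_\mu\zeta^T=\sqrt k\,U_\mu$ and $\mathsf E\,\bar q_\nu\zeta^T=\sqrt k\,V_\nu$. The linear coefficient of $\mathsf E\langle\bar p_\mu(\zeta),\bar q_\nu(\zeta')\rangle$ is therefore
$$b_{\mu\nu}=k\operatorname{tr}(U_\mu V_\nu)\in[0,1].$$

The vectors $\bar p_\mu$ and $\bar q_\nu$ are convex combinations within their blocks. Hence, for $\mu\ne\nu$, their scalar product is zero or has the sign of $\mu-\nu$. By Hilbert's inequality, for all values of $\zeta,\zeta'$,
$$\sum_{\mu\ne\nu}\frac{|\langle\bar p_\mu(\zeta),\bar q_\nu(\zeta')\rangle|}{|\mu-\nu|}\le\pi L.$$
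Consequently, the power series
$$\Phi(\theta)=\frac1L\sum_{\mu\ne\nu}\frac{\mathsf E\langle\bar p_\mu(\zeta),\bar q_\nu(\zeta')\rangle}{|\mu-\nu|}$$
satisfies $|\Phi|\le\pi$ on $[-1,1]$. The absolute values of its coefficients sum to at most $2\sum_{j=1}^{L-1}1/j\le2k$. Truncation at degree $m=\lceil\log_2k\rceil$ thus changes it by at most 1 on $[-1/2,1/2]$. Bernstein's inequality yields
$$\frac1L\sum_{\mu\ne\nu}\frac{b_{\mu\nu}}{|\mu-\nu|}=\Phi'(0)\le2m(\pi+1)\le9m.\tag{9}$$

For $j=1,\dots,k$, partition $\{1,\dots,L\}$ into consecutive intervals $\mathcal J$ of length $2^j$. The mean of $k\operatorname{tr}(UV)$ over these intervals is
$$\frac1L\sum_{\mathcal J}\ \sum_{\mu,\nu\in\mathcal J}2^{-j}b_{\mu\nu}.$$
Sum these expressions over $j$. A pair $\mu\ne\nu$ occurs only when $2^j>|\mu-\nu|$, so its weights $2^{-j}$ total at most $2/|\mu-\nu|$. The diagonal pairs contribute at most 1 altogether. By (9), the sum is at most $18m+1\le19m$. Hence some interval has $k\operatorname{tr}(UV)\le19m/k$. The lemma is proved.

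**Lemma 5.** *There is an absolute constant $C_1$ with the following property. If $d\ge2$, $0<\sigma\le1$, and a staircase of length $N$ in $\mathbb R^d$ satisfies $\langle p_s,q_s\rangle\ge\sigma$ for all $s$, then*
$$N\le(2/\sigma)^{C_1\sqrt{d\ln d}}.$$

*Proof.* Put $\beta=1/24$. Let $k\ge2$ be the least integer with $19d\lceil\log_2k\rceil<\beta^2k^2$, so that $k=O(\sqrt{d\ln d})$. Put $\Lambda=8\beta^{-2}(2e^2)^k$. Assuming $N\ge2\Lambda$, we construct a staircase in $\mathbb R^d$ of length at least $N/\Lambda$ whose diagonal products are at least $2\sigma$.

1) Take $L=2^k$ consecutive blocks, each of size at least $N/(2L)$. Lemma 4 gives $\mathcal J$ with $d\operatorname{tr}(UV)<\beta^2$. Add a small positive multiple of the identity to $U$ and $V$, preserving this inequality. Put
$$W=U^{1/2}VU^{1/2},\qquad S=W^{1/4}U^{-1/2}.$$
Then $SUS^T=S^{-T}VS^{-1}=W^{1/2}$, and $\operatorname{tr}W^{1/2}\le\sqrt{d\operatorname{tr}W}<\beta$.

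Choose $\mu$ uniformly in $\mathcal J$ and $s$ uniformly in $I_\mu$. Let $y=\sqrt k\,p_s+\zeta$ and $y'=\sqrt k\,q_s+\zeta'$, now with independent standard Gaussian vectors $\zeta,\zeta'$. Put
$$\tilde p_s=S(p_s-X_\mu(y)),\qquad \tilde q_s=S^{-T}(q_s-Y_\mu(y')).$$
The expectation of $\|\tilde p_s\|^2+\|\tilde q_s\|^2$ is less than $2\beta$. Hence, with probability at least $1/2$,
$$\|\tilde p_s\|^2+\|\tilde q_s\|^2\le4\beta.\tag{10}$$

2) Consider a second distribution, in which $(y,y')$ is standard Gaussian and independent of $(\mu,s)$. The density of the first distribution with respect to the second has second moment $\mathsf E\exp(k\|p_s\|^2+k\|q_s\|^2)\le e^{2k}$. By the Cauchy–Schwarz inequality, (10) has probability at least $e^{-2k}/4$ under the second distribution. We can thus fix $\mu,y,y'$ so that (10) holds for at least $e^{-2k}|I_\mu|/4$ indices $s\in I_\mu$.

Write $X=X_\mu(y)$ and $Y=Y_\mu(y')$. Then
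$$\langle p_s,q_t\rangle=\langle\tilde p_s,\tilde q_t\rangle+\langle p_s,Y\rangle+\langle X,q_t\rangle-\langle X,Y\rangle.$$
Divide $[-1,1]^2$ into $\beta^{-2}$ squares of side $2\beta$. One square contains $(\langle p_s,Y\rangle,\langle X,q_s\rangle)$ for a set $I$ of at least $N/\Lambda\ge2$ indices satisfying (10). For $s,t\in I$ we obtain
$$\langle p_s,q_t\rangle=\langle\tilde p_s,\tilde q_t\rangle+\alpha_s+\alpha'_t+c,\qquad|\alpha_s|,|\alpha'_t|\le\beta,$$
with a constant $c$. The left side takes both a nonnegative and a nonpositive value. Hence $|c|\le6\beta$.

3) For $s,t\in I$ put
$$p'_s=\sqrt2\Big(\tilde p_s,\ \frac{\alpha_s}{\sqrt\beta},\ \sqrt\beta,\ \frac c{\sqrt{6\beta}}\Big),\qquad q'_t=\sqrt2\Big(\tilde q_t,\ \sqrt\beta,\ \frac{\alpha'_t}{\sqrt\beta},\ \sqrt{6\beta}\Big).$$
Their squared norms are at most $24\beta=1$, and $\langle p'_s,q'_t\rangle=2\langle p_s,q_t\rangle$.

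Project the $p'_s$ onto the span of the $q'_t$. The projections span a space whose dimension equals the rank of the matrix of scalar products, which is at most $d$. Project the $q'_t$ onto this space. The products are unchanged and the norms do not increase, so we have the required staircase in $\mathbb R^d$.

Put $j=\lfloor\log_2(2/\sigma)\rfloor$. If $N\ge2\Lambda^j$, the construction could be applied $j$ times. It would give diagonal products at least $2^j\sigma>1$, which is impossible. Thus $N<2\Lambda^j\le(2/\sigma)^{1+\log_2\Lambda}$. The lemma is proved.

**Theorem 3.** *There is an absolute constant $C$ such that, for all data of Section 2 and $0<\varepsilon\le R$, the length of the cycle under the averaging procedure is at most*
$$\Big(\frac{8R^2}{r\varepsilon}\Big)^{C\sqrt{n\ln(n+1)}}.$$
*Under accumulation, the same bound holds for the number of renewing steps before the cycle ends.*

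*Proof.* Let $\ell$ be a convex combination of the functions $\ell_i$, with gradient $a$, and let $u\in Z$. The vectors
$$p=\tfrac1{\sqrt2}\big(a,\ \ell(v)/R\big),\qquad q=\tfrac1{\sqrt2}\big((u-v)/R,\ 1\big)\tag{11}$$
lie in the unit ball of $\mathbb R^{n+2}$ and satisfy $\langle p,q\rangle=\ell(u)/(2R)$.

Suppose that stage $s$ of the averaging procedure is completed without ending the cycle. We use the standard estimate for projected gradient steps [15]. For a step $i$ of this stage, let $u_i^+$ be the projection of $u_i-\delta a_i/2$ onto $C_s$. By Lemma 1, for every $u\in C_s$,
$$\|u_i^+-u\|^2\le\|u_i-u\|^2-\delta\big(\ell_i(u_i)-\ell_i(u)\big)+\frac{\delta^2}4\le\|u_i-u\|^2-\frac{3\delta^2}4+\delta\ell_i(u).$$
The set $C_s\subset Z$ has diameter at most $2R$. Summing over the stage gives
$$\bar\ell_s(u)\ge\frac{3\delta}4-\frac{4R^2}{J\delta}\ge\frac\delta2,\qquad u\in C_s.$$
For $t\le s$ we have $w_t\in C_s$, so $\bar\ell_s(w_t)\ge\delta/2$. For $t>s$ we have $w_t\in\Omega_{s+1}$, so $\bar\ell_s(w_t)\le0$.

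By (11), the pairs $(\bar\ell_s,w_s)$ give a staircase with $\sigma=\delta/(4R)$. By Lemma 5, the number $N$ of completed stages is at most $(8R/\delta)^{C_1\sqrt{(n+2)\ln(n+2)}}$. The cycle has length at most $J(N+1)$, and $J\le(8R/\delta)^2$. This proves the first assertion.

Under accumulation the values $\gamma_i$ do not decrease. If step $i$ is renewing and does not end the cycle, then $\ell_i(u_j)>0$ for $j<i$, $\ell_i(u_i)\ge\delta$, and $\ell_i(u_j)\le0$ for the later steps $j$ of the cycle. These steps therefore also give a staircase, and Lemma 5 applies. The theorem is proved.

For data satisfying (3), the best exponent of $1/\varepsilon$ among discarding procedures thus lies between $\lfloor(n-1)/2\rfloor/3$ and $n+1$. Among all admissible procedures it lies, for large $n$, between constant multiples of $n^{1/3}$ and $\sqrt{n\ln n}$. We have not determined its exact order. The proofs of Theorems 2 and 3 reduce that question to finding the largest matrices of a given rank that satisfy (6).

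The constants have not been optimized: the exponent in Theorem 1 exceeds 1 from $n=9$, but that in Theorem 2 does so only for $n$ above $3\cdot10^4$. Both examples use the freedom, allowed in [5], to change the shape of the penalty at every step, and the second also uses a specially chosen $M_0$. They give no lower bound for penalties of the form $c_iP$, or for variants that keep the penalty fixed during a cycle.
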